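# The Approximability of Relaxed Fair Correlation Clustering in Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clustering of colored objects is exactly fair if every cluster reproduces the color proportions of the input. It is relaxed fair if these proportions only have to lie in given intervals. Casel, Friedrich, Schirneck, and Wietheger [FORC 2023] showed that Fair Correlation Clustering with exact fairness has a polynomial-time approximation scheme on forests and takes linear time on trees of diameter at most 3.

We show that neither result extends to relaxed fairness, under standard assumptions. The relaxed problem is NP-hard on stars, on paths, and on graphs without edges. Under Gap-ETH, it has no polynomial-time $o(\log n)$-approximation on any of these classes. Under ETH, the bound is weaker only by a power of $\log\log n$.

The logarithmic bound is tight whenever the intervals leave a constant total amount of two-sided slack, which we call leeway. For such instances and every $\varepsilon>0$, we give a polynomial-time $(\varepsilon\log n+O(1))$-approximation on all triangle-free graphs. For arbitrary intervals, we achieve ratio $O(\log n/\log\log n)$ in quasi-polynomial time.

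## 1 Introduction

Fair clustering, introduced by Chierichetti, Kumar, Lattanzi, and Vassilvitskii [13], asks that groups defined by a sensitive attribute be represented proportionally in every cluster. The groups are modeled as colors. Exact proportionality is often too much to ask: if the group sizes are coprime, the only fair cluster is the whole input. Bera et al. [7] and Bercea et al. [8] therefore prescribe an interval for each color.

**Definition 1 (Relaxed Fair Set).** Let a set $V$ of size $n$ be partitioned into color classes $V_1,\dots,V_k$. Write $n_i=|V_i|$ and $\rho_i=n_i/n$, and let $p_i,q_i$ be rationals with $0<p_i\le\rho_i\le q_i<1$. A nonempty set $S\subseteq V$ is *relaxed fair* if $p_i|S|\le|S\cap V_i|\le q_i|S|$ for all $i$.

Exact fairness is the case $p_i=q_i=\rho_i$. To see what the relaxation changes, suppose that 7 of 20 people belong to a group whose share is capped at 37%. Two clusters of size 10 can hold only $3+3$ of them. Clusters of sizes 9 and 11 can hold $3+4$. Every color thus imposes its own arithmetic condition on the cluster sizes.

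We study this notion for Correlation Clustering [6], which minimizes the number of edges between clusters plus the number of non-edges within clusters. Casel et al. [10] examined the fair problem on forests, where the unconstrained problem is easy. For exact fairness, they gave a polynomial-time approximation scheme (PTAS). They also found a dichotomy: trees of diameter at most 3 take linear time, while diameter 4 is NP-hard. Most of their hardness results carry over to relaxed fairness, so strictness is not what makes the problem hard. Among their algorithms, they transfer one dynamic program. It covers two equally frequent colors under *$\alpha$-relaxed* fairness, meaning $p_i=\alpha\rho_i$ and $q_i=\rho_i/\alpha$.

We ask whether the PTAS and the dichotomy can be transferred as well. They cannot. The relaxation itself is a source of hardness, and the shape of the forest plays no role in it.

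### 1.1 Related Work

Fair Correlation Clustering was introduced by Ahmadian, Epasto, Kumar, and Mahdian [3] and by Ahmadi, Galhotra, Saha, and Schwartz [2]. They treat special forms of the bounds, with ratios that depend on the number of colors or their proportions. Ahmadian and Negahbani [4] handle general upper bounds but allow them to be violated. For exact fairness, Chakraborty, Chatterjee, Das, and Nguyen [11] obtain ratio $O(k^{3.81})$. Blaha, Ganian, Gillig, Højlev, and Wietheger [9] show that the exact problem is fixed-parameter tractable in the vertex cover number. Our hardness on stars rules out a relaxed analogue of that theorem.

The closest lower bounds we know of are NP-hardness on forests [10] and APX-hardness on general graphs, which is inherited from the unconstrained problem [2, 12]. We are not aware of an earlier inapproximability result on forests.

Several of our tools have a history. Storing constraints in the digits of a number goes back to Karp [20]. Reductions of subexponential size are the usual way to prove hardness for problems with quasi-polynomial algorithms, as in [1]. Erdős and Sárközy [18] applied sunflowers to subsets with equal sums, and Eisenbrand and Shmonin [16] used equal sums to sparsify integer solutions. Our rounding step is a fractional relative of these arguments. It resembles the passage to a spread family in [5].

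## 2 Contribution

We first outline the structure behind our results and then state the lower and upper bounds. Table 1 gives an overview.

**Table 1.** Polynomial-time solvability. The entry $\Theta(\log n)$ assumes Gap-ETH and leeway bounded below by a positive constant.

| Graphs | Exact fairness [10] | Relaxed fairness [10] | Relaxed fairness, this paper |
|---|---|---|---|
| Stars | linear time | – | NP-hard, best ratio $\Theta(\log n)$ |
| Paths, trees, forests | NP-hard, PTAS | NP-hard | best ratio $\Theta(\log n)$ |

### 2.1 Structural Insights

In a forest, the cost of a clustering is half the sum of the squared cluster sizes, up to an additive $O(n)$. Under exact fairness, the optimal sizes can be read off the color ratio [10]. Under relaxed fairness, they can encode a computation. We view each size as a vector of digits and use the colors to impose constraints on these vectors (Lemma 12).

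The following quantity measures how far an instance is relaxed overall.

**Definition 2 (Leeway).** The *leeway* of an instance is $\sum_{i=1}^k\min\{q_i-\rho_i,\ \rho_i-p_i\}$.

The leeway lies in $[0,1)$. It is $0$ for exact fairness and $1-\alpha$ for $\alpha$-relaxed fairness. A single color with constant slack on both sides already gives constant leeway. With positive leeway, the colors can be treated independently once the clusters are large enough (Lemma 10).

### 2.2 Hardness on Every Family of Forests

**Theorem 3.** Fix $0<\omega<1$ and a sequence of forests $(F_n)$ such that $F_n$ has $n$ vertices and can be constructed in time polynomial in $n$. Consider Relaxed Fair Correlation Clustering on colorings of these forests with leeway at least $\omega$.

(a) The problem is NP-hard.

(b) Under Gap-ETH, it has no polynomial-time $o(\log n)$-approximation.

(c) Under ETH, there is a constant $c'$ such that it has no polynomial-time approximation with ratio $\log n/(\log\log n)^{c'}$.

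The main obstacle in (b) and (c) is that a cluster size has only $\log n$ bits. A reduction that spends one digit on each of $N$ Boolean variables creates $2^{\Omega(N)}$ vertices and proves nothing about polynomial time. We instead let $Q$ variables share one digit of $O(\log Q)$ bits. Their truth values are expressed by how that digit is distributed over the clusters.

### 2.3 Matching Approximations

**Theorem 4.** For every $0<\varepsilon\le1$, Relaxed Fair Correlation Clustering on triangle-free graphs with leeway $\omega>0$ has an $(\varepsilon\log n+O(1/\omega))$-approximation running in time $n^{2^{O(1/\varepsilon)}}$.

**Corollary 5.** Assume Gap-ETH and fix $0<\omega<1$. On forests with leeway at least $\omega$, polynomial time suffices for ratio $\varepsilon\log n+O(1)$ for every $\varepsilon>0$, but not for any ratio $o(\log n)$.

With more time, no leeway is needed.

**Theorem 6.** For every integer $t\ge1$, possibly depending on $n$, Relaxed Fair Correlation Clustering on triangle-free graphs has an $O(t)$-approximation running in time $n^{O(t^2n^{1/t}\log n)}$.

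For $t=\lceil\log n/\log\log n\rceil$, the time is $n^{O(\log^4n)}$. Taking $t$ to be a large constant shows that, under ETH, no ratio tending to infinity is NP-hard to achieve. Parts (b) and (c) of Theorem 3 therefore cannot be strengthened to NP-hardness unless ETH fails.

### 2.4 Summary and Outlook

Passing from exact fairness to intervals with constant leeway changes the best polynomial-time ratio on forests from $1+\varepsilon$ to $\Theta(\log n)$, assuming Gap-ETH.

Two questions remain open. First, Theorem 4 gives ratio $O(\log n)$ only for leeway $\Omega(1/\log n)$. We do not know whether this ratio is achievable in polynomial time for smaller leeway. Second, our hard instances are not $\alpha$-relaxed. For fixed $\alpha$, that special case has a constant-factor approximation (Proposition 19), and it may have a PTAS.

## 3 Preliminaries

### 3.1 Notation

Logarithms are to base 2, $\mathbb N$ contains $0$, and $[n]=\{1,\dots,n\}$. A graph $G=(V,E)$ has $n$ vertices and $m$ edges. For a partition $\mathcal P$ of $V$, let $\psi(\mathcal P)$ count the non-edges within clusters and $\chi(\mathcal P)$ the edges between clusters. Put
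$$\operatorname{cost}(\mathcal P)=\psi(\mathcal P)+\chi(\mathcal P),\qquad \Phi(\mathcal P)=\sum_{S\in\mathcal P}|S|^2 .$$

A relaxed fair cluster of size $s$ has between $\operatorname{lo}_i(s)=\lceil p_is\rceil$ and $\operatorname{up}_i(s)=\lfloor q_is\rfloor$ vertices of color $i$. The function $\operatorname{lo}_i$ is subadditive and $\operatorname{up}_i$ is superadditive. Our running times omit the polynomial time needed to tabulate them.

### 3.2 Problem Definitions

> **Relaxed Fair Correlation Clustering**
>
> **Input:** A graph with colored vertices and bounds as in Definition 1.
>
> **Task:** Partition the vertices into relaxed fair sets at minimum cost.

The partition $\{V\}$ is always feasible, and merging clusters preserves feasibility. We write $\mathrm{OPT}$ for the minimum cost and $\Phi^*$ for the minimum of $\Phi$ over relaxed fair clusterings. Every cluster contains every color. Hence clusters have size at least $k\ge2$, and $\Phi^*\ge kn$.

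> **Gap-3SAT$(\eta,\Delta)$**
>
> **Input:** A 3-CNF formula on $N$ variables, each occurring in at most $\Delta$ clauses.
>
> **Task:** Distinguish satisfiable formulas from those in which every assignment violates at least $\eta N$ clauses.

**Fact 7.** Under Gap-ETH, there are constants $0<\eta\le1$, $\Delta$, and $\delta>0$ such that Gap-3SAT$(\eta,\Delta)$ cannot be solved in time $O(2^{\delta N})$. Under ETH, there are constants $0<\eta\le1$, $\Delta$, and $c$ such that it cannot be solved in time $O(2^{N/\log^cN})$.

The first statement is Gap-ETH [15, 21] after the linear-size degree reduction of [22]. The second combines that reduction with the sparsification lemma [19] and the quasi-linear PCP theorem [14].

## 4 Structural Insights

### 4.1 Cost and Cluster Sizes

We first relate the cost to $\Phi$. Part (a) uses the same count of pairs as [10].

**Lemma 8.**

(a) Every clustering $\mathcal P$ of a forest satisfies $\Phi(\mathcal P)-3n\le2\operatorname{cost}(\mathcal P)\le\Phi(\mathcal P)+n$.

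(b) Let $G$ be triangle-free, $k\ge3$, and $g\ge1$. If $\Phi(\mathcal P)\le g\Phi^*$, then $\operatorname{cost}(\mathcal P)\le9g\cdot\mathrm{OPT}$.

*Proof.* There are $(\Phi-n)/2$ pairs within clusters, and $m-\chi$ of them are edges. Thus $2\operatorname{cost}=\Phi-n-2m+4\chi$. Part (a) follows from $0\le\chi\le m<n$.

By Mantel's theorem, a set of $s\ge3$ vertices in a triangle-free graph spans at least
$$\binom s2-\lfloor s^2/4\rfloor\ge s^2/9\tag{1}$$
non-edges. A minimum-cost relaxed fair clustering $\mathcal O$ therefore has $\Phi^*\le\Phi(\mathcal O)\le9\psi(\mathcal O)$. Moreover, $m\le\chi(\mathcal O)+\Phi(\mathcal O)/2$. It follows that
$$\operatorname{cost}(\mathcal P)\le\Phi(\mathcal P)/2+m\le\tfrac92(g+1)\psi(\mathcal O)+\chi(\mathcal O)\le9g\cdot\mathrm{OPT}.\qquad\square$$

### 4.2 Realizing Cluster Sizes

**Lemma 9.** Positive integers $s_1,\dots,s_r$ are the cluster sizes of a relaxed fair clustering if and only if there are reals $v_{ij}$ with
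$$\operatorname{lo}_i(s_j)\le v_{ij}\le\operatorname{up}_i(s_j),\qquad\sum_jv_{ij}=n_i,\qquad\sum_iv_{ij}=s_j .$$
This can be tested, and a clustering found, in polynomial time.

*Proof.* The conditions describe a flow from colors to clusters with integral bounds. If such a flow exists, an integral one exists and can be computed in polynomial time. $\square$

A *profile* is a vector $\lambda\in\mathbb R_{\ge0}^{[n]}$, where $\lambda_s$ is a possibly fractional number of clusters of size $s$. Write $|\lambda|=\sum_s\lambda_s$ and $\Phi(\lambda)=\sum_s\lambda_ss^2$. A profile is *colorwise feasible* if $\sum_s\lambda_ss=n$ and, for every color $i$,
$$\sum_s\lambda_s\operatorname{lo}_i(s)\le n_i\le\sum_s\lambda_s\operatorname{up}_i(s),\qquad\operatorname{lo}_i(s)\le\operatorname{up}_i(s)\ \text{ whenever }\lambda_s>0.\tag{2}$$
The profile of a relaxed fair clustering is colorwise feasible. Leeway gives a partial converse.

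**Lemma 10.** Suppose the leeway is $\omega>0$. Every integral, colorwise feasible profile that uses only sizes at least $5k/\omega$ belongs to a relaxed fair clustering.

*Proof.* List the sizes as $s_1,\dots,s_r$ and put $\zeta=\omega/(5k)$, so that $\zeta s_j\ge1$. For $\pi\in[p_i,q_i]$, let $v_{ij}(\pi)$ be the point of $[\operatorname{lo}_i(s_j),\operatorname{up}_i(s_j)]$ closest to $\pi s_j$. Then $|v_{ij}(\pi)-\pi s_j|\le1\le\zeta s_j$.

This point is $\operatorname{lo}_i(s_j)$ for $\pi=p_i$ and $\operatorname{up}_i(s_j)$ for $\pi=q_i$. By (2) and continuity, some $\pi_i$ satisfies $\sum_jv_{ij}(\pi_i)=n_i$. Write $v_{ij}=v_{ij}(\pi_i)$. Summing the errors over $j$ gives $|\pi_i-\rho_i|\le\zeta$, and hence $|v_{ij}-\rho_is_j|\le2\zeta s_j$.

It remains to correct the cluster sizes. The excesses $e_j=\sum_iv_{ij}-s_j$ sum to zero and satisfy $|e_j|\le2k\zeta s_j$. Let
$$\omega_i=\min\{q_i-\rho_i,\rho_i-p_i\},\qquad w_i=\max\{0,\omega_i-3\zeta\},\qquad w=\sum_iw_i\ge2k\zeta .$$
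The numbers $v'_{ij}=v_{ij}-e_jw_i/w$ have both sums required by Lemma 9. If $w_i=0$, they are unchanged. If $w_i>0$, then
$$|v'_{ij}-\rho_is_j|\le(2\zeta+w_i)s_j\le\omega_is_j-1,$$
so $v'_{ij}$ lies between $\operatorname{lo}_i(s_j)$ and $\operatorname{up}_i(s_j)$. $\square$

### 4.3 Encoding Vectors in Cluster Sizes

Both of our reductions pass through the following intermediate problem.

**Definition 11 (System).** A *system* consists of a finite set $A$ of coordinates, a distinguished coordinate $z\in A$, a target $\tau\in\mathbb N_{>0}^A$, and a list of constraints $(y,\mu,b)\in\mathbb Z^A\times\mathbb N_{>0}\times\mathbb Z$ with $b\le\langle y,\tau\rangle/\mu$.

A *split* is a list of nonzero vectors $x^1,\dots,x^r\in\mathbb N^A$, called *parts*, that sum to $\tau$ and satisfy
$$\sum_{j=1}^r\left\lfloor\frac{\langle y,x^j\rangle}{\mu}\right\rfloor\ge b\quad\text{for every constraint }(y,\mu,b).$$
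Its *value* is $\Psi=\sum_j(x^j_z)^2$, and $\Psi^*$ is the minimum value of a split.

Integers $(B_a)_{a\in A}$ are *radices* for the system if $B_a>\tau_a$ and, for every constraint with $y_a\ne0$, also $B_a\ge\mu\,|\operatorname{supp}y|\,(\tau_a+1)$.

One kind of constraint will be used repeatedly. For $\mu=1+\sum_a|y_a|\tau_a$, the floor is $-1$ if $\langle y,x^j\rangle<0$ and $0$ otherwise. Thus $(y,\mu,-b)$ says that at most $b$ parts have $\langle y,x\rangle<0$. We call this a *counting constraint*. Definition 11 permits it if $b\ge1$, or if $b=0$ and $\langle y,\tau\rangle\ge0$. For $b=0$, it imposes a linear inequality on every part.

**Lemma 12.** Fix $0<\omega<1$. Given a system with $\ell$ constraints and radices $(B_a)$, let $Z=(|A|+\ell)\prod_aB_a^2$. In time polynomial in $Z$ and the input length, one can compute an integer $L$, a colored set $V$ of size $n$ with $\tau_z\le n=O(Z)$, and bounds with leeway at least $\omega$, such that every forest on $V$ satisfies
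$$\left|\frac{2\,\mathrm{OPT}}{L^2}-\Psi^*\right|\le\frac14 .$$

*Proof.* Multiply $B_z$ by 24, so that $B_z\ge24\tau_z$. Identify $A$ with $[D]$ such that $z=D$, and define
$$R_0=1,\qquad W_a=B_aR_{a-1},\qquad R_a=B_aW_a,\qquad\operatorname{val}(x)=\sum_ax_aW_a,\qquad T=\operatorname{val}(\tau).$$
Each number in the sequence $R_0,W_1,R_1,\dots,W_D,R_D$ divides the next. By induction, every $0\le x\le\tau$ satisfies
$$\sum_{a'\le a}x_{a'}W_{a'}<R_a.\tag{3}$$
We first express the system by *scalar constraints* $\sum_j\lfloor\theta X_j\rfloor\ge\beta$ on positive integers $X_1,\dots,X_r$ with sum $T$. In each of them, $\beta$ is an integer with $\beta\le\theta T$. We then turn each scalar constraint into a color.

*Step 1: forbidding carries.* For every $Y\in\{W_1,R_1,\dots,W_D,R_D\}$, impose $\sum_j\lfloor X_j/Y\rfloor\ge\lfloor T/Y\rfloor$. This is equivalent to
$$\sum_j(X_j\bmod Y)=T\bmod Y.$$

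Assume these constraints hold. The differences $(X_j\bmod W_a)-(X_j\bmod R_{a-1})$ are nonnegative. By (3) they sum to zero, so they all vanish. The differences $(X_j\bmod R_a)-(X_j\bmod W_a)$ have the form $x^j_aW_a$, where $x^j_a\in\mathbb N$ and $\sum_jx^j_a=\tau_a$. Since $X_j\le T<R_D$, we get $X_j=\operatorname{val}(x^j)$ for nonzero vectors $x^j$ with sum $\tau$. Conversely, by (3), the values of any such vectors satisfy the constraints.

*Step 2: translating a constraint $(y,\mu,b)$.* Adding $\mu$ to $y_a$ and $\tau_a$ to $b$ gives an equivalent constraint. We may thus assume $0\le y_a<\mu$ for all $a$, without enlarging the support. Put
$$\hat y_a=\lceil B_ay_a/\mu\rceil\le B_a,\qquad\theta=\sum_a\hat y_a/R_a .$$
For $0\le x\le\tau$, inequality (3) gives
$$\operatorname{val}(x)/R_a=I_a(x)+x_a/B_a+f_a(x),$$
where $I_a$ is a linear form with integer coefficients and $0\le f_a(x)<1/B_a^2$. With $I=\sum_a\hat y_aI_a$, we obtain
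$$\theta\operatorname{val}(x)=I(x)+\frac{\langle y,x\rangle}\mu+\sum_{a\in\operatorname{supp}y}\left[\left(\frac{\hat y_a}{B_a}-\frac{y_a}\mu\right)x_a+\hat y_af_a(x)\right].$$
Each bracket lies in $[0,(\tau_a+1)/B_a)$. By the definition of radices, their sum lies in $[0,1/\mu)$. Therefore
$$\lfloor\theta\operatorname{val}(x)\rfloor=I(x)+\lfloor\langle y,x\rangle/\mu\rfloor .$$
The constraint is thus equivalent to the scalar constraint with $\beta=b+I(\tau)$. Taking $x=\tau$ shows $\beta\le\theta T$.

*Step 3: the colors.* We now have $\kappa=2D+\ell$ scalar constraints $(\theta_i,\beta_i)$. Adding an integer $e$ to $\theta_i$ and $eT$ to $\beta_i$ changes nothing, so assume $1\le\theta_i<2$. The left-hand side is then always at least $T$, and we may replace $\beta_i$ by $\max\{\beta_i,T\}$. Thus $T\le\beta_i\le\theta_iT$.

Let $\Lambda=\lceil(2\kappa+3)/(1-\omega)\rceil$ and $n=\Lambda T$. Then $\tau_z\le n=O(Z)$. All lower bounds are $1/n$. The colors are as follows.

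- Color $i\in[\kappa]$ has $\beta_i$ vertices and upper bound $\theta_i/\Lambda$.
- The *unit color* has $T$ vertices and upper bound $1/\Lambda$.
- The remaining vertices are divided as evenly as possible between two *filler colors*, each with upper bound $1-1/n$.

These bounds comply with Definition 1. There are at least $(\Lambda-2\kappa-1)T\ge2T$ filler vertices, and each filler color has share at most $1/2$. The fillers therefore contribute at least $(\Lambda-2\kappa-3)/\Lambda\ge\omega$ to the leeway.

In a relaxed fair clustering, every cluster meets the bound for the unit color with equality, because $V$ does. So the cluster sizes are $\Lambda X_j$ for positive integers $X_j$ with sum $T$. Cluster $j$ holds at most $\lfloor\theta_iX_j\rfloor$ vertices of color $i$, and hence all scalar constraints hold.

Conversely, let $X_1,\dots,X_r$ satisfy the scalar constraints. Give cluster $j$ exactly $X_j$ unit vertices and between $1$ and $\lfloor\theta_iX_j\rfloor$ vertices of color $i$. All vertices of color $i$ can be distributed in this way, since $r\le\beta_i\le\sum_j\lfloor\theta_iX_j\rfloor$. At least two of the $\Lambda X_j$ places in cluster $j$ remain. Each filler color has at least $T\ge r$ vertices, so we can give every cluster one of each and fill the other places arbitrarily. The result is relaxed fair.

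*Step 4: the cost.* The lists of cluster sizes of relaxed fair clusterings are therefore exactly the lists $(\Lambda\operatorname{val}(x^j))_j$ arising from splits. Put $L=\Lambda W_D\ge B_z$. By (3), these sizes are $L(x^j_z+e_j)$ with $e_j\ge0$ and $\sum_je_j<1/B_z$. Consequently,
$$\Psi\le\frac\Phi{L^2}\le\Psi+\frac{3\tau_z}{B_z}\le\Psi+\frac18,\qquad\frac n{L^2}\le\frac{2\tau_z}{B_z}\le\frac1{12}.$$
Lemma 8(a) gives $|2\operatorname{cost}/L^2-\Psi|\le1/4$ for every relaxed fair clustering and its split. Taking minima completes the proof. $\square$

## 5 Hardness Results

### 5.1 Exact Solutions

Two coordinates suffice for NP-hardness.

*Proof of Theorem 3(a).* We reduce from Vertex Cover. The input is a graph on $[N]$ and a number $1\le K\le N$. Put $a_v=v(N^2+v)$. The system has coordinates $\xi$ and $z$, with $\tau_z=N$ and $\tau_\xi=K+\sum_v(a_v-1)$. It has three groups of constraints.

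1. Every part satisfies $x_\xi\le\tau_\xi x_z$.
2. For every $v\in[N]$, at most $v-1$ parts have $x_\xi<(a_v-1)x_z$, and at most $N-v$ parts have $x_\xi>a_vx_z$.
3. For every edge $\{u,v\}$, with $\mu=N^2+u+v$,
$$\sum_j\left\lfloor\frac{x^j_\xi+uv\,x^j_z}\mu\right\rfloor\ge1+\sum_{w=1}^N\left\lfloor\frac{a_w-1+uv}\mu\right\rfloor .$$

The first two groups are permitted counting constraints, since $(a_1-1)N\le\tau_\xi\le a_NN$. For the third group, observe that
$$a_w+uv\equiv(w-u)(w-v)\pmod\mu,\qquad|(w-u)(w-v)|<\mu .$$
So $\mu$ divides $a_w+uv$ exactly when $w\in\{u,v\}$. In particular, two floors on the right-hand side each discard $1-1/\mu$. This gives the inequality $b\le\langle y,\tau\rangle/\mu$ required by Definition 11.

Group 1 excludes parts with $x_z=0$. Hence every split has value at least $N$, with equality exactly if it consists of $N$ parts with $x_z=1$. Sort such parts by $x_\xi$. Group 2 says that the $v$-th part has $x_\xi\in\{a_v-1,a_v\}$. Let $U$ be the set of those $v$ for which it has $x_\xi=a_v$. The target says that $|U|=K$. By the congruence, group 3 says that $U$ meets every edge.

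Thus $\Psi^*=N$ if and only if there is a vertex cover of size $K$. Both radices can be chosen polynomial in $N$. Lemma 12, with $F_n$ placed on $V$, yields a polynomial-time reduction. $\square$

### 5.2 Hardness of Approximation

Fix $\eta$ and $\Delta$, and let $\varphi$ be an instance of Gap-3SAT$(\eta,\Delta)$ on $N$ variables. For an integer $Q\ge2$, put
$$C=\lceil100\Delta^2Q^3/\eta^2\rceil$$
and assume $N\ge2C^2$. Let $M$ be the power of two with $N/(2C)<M\le N/C$. Then $M>C$. Let $H$ be a set of $M$ elements, called *anchors*.

Partition the variables into $\lceil N/Q\rceil$ *blocks* of at most $Q$ variables. Both literals of a variable belong to its block, and $u(l)$ denotes the block of literal $l$. A clause *meets* the blocks of its literals.

We assign an anchor $h(l)$ to each of the $2N$ literals. Given a partition of $H$, call a clause *clean* if $h$ sends all literals of the blocks it meets to pairwise different classes.

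**Lemma 13.** In time $C^MN^{O(1)}$, one can compute a map $h$ with the following property. For every partition of $H$ into classes of size at most $M/C$, fewer than $\eta N$ clauses are not clean.

*Proof.* Call two distinct literals *close* if their blocks are equal or are met by a common clause. A block is met by at most $\Delta Q$ clauses. So a literal is close to at most $2Q(1+2\Delta Q)\le\Gamma$ others, where $\Gamma=5\Delta Q^2$.

Call $f\colon H\to[C]$ *balanced* if all its fibers have size at most $2M/C$. We define $h$ one literal at a time. A literal $l$ is *$f$-bad* if $f(h(l))=f(h(l'))$ for an earlier literal $l'$ close to $l$. Let $\operatorname{bad}(f)$ count the $f$-bad literals so far, and consider the potential
$$\sum_{f\text{ balanced}}2^{\operatorname{bad}(f)}.$$
Initially it is at most $C^M$. A uniformly random anchor makes the next literal $f$-bad with probability at most $2\Gamma/C$. Hence some anchor multiplies the potential by at most $1+2\Gamma/C\le2^{3\Gamma/C}$, and we find one by trying all. At the end, every balanced $f$ satisfies
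$$\operatorname{bad}(f)\le M\log C+6\Gamma N/C\le N/\sqrt C+30\Delta Q^2N/C .$$

Now take a partition as in the statement. Put its classes one by one into the currently smallest of $C$ bins. This gives a balanced $f$ that is constant on each class. A clause that is not clean meets a block containing an $f$-bad literal. The number of such clauses is at most $\Delta Q\operatorname{bad}(f)\le0.1\eta N+0.3\eta N$. $\square$

**Lemma 14.** There is a constant $\gamma=\gamma(\eta,\Delta,\omega)$ with the following property. Given $\varphi$ and $Q\ge2$ with $N\ge\gamma Q^9$, one can compute in time $2^{\gamma N\log Q/Q}$ a number $\vartheta>0$, a colored set $V$ of size $n$, and bounds with leeway at least $\omega$, such that
$$N/(\gamma Q^9)\le n\le2^{\gamma N\log Q/Q}$$
and, for every forest on $V$:

- if $\varphi$ is satisfiable, then $\mathrm{OPT}\le\vartheta$;
- if every assignment violates at least $\eta N$ clauses, then $\mathrm{OPT}>\vartheta N/(\gamma Q^9)$.

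*Proof.* We choose $\gamma$ so large that $\gamma Q^9\ge8C^3$ for all $Q$. In particular, $N\ge2C^2$. Compute $h$ by Lemma 13.

*The system.* There is a coordinate for every block $u$, whose target is the number $|u|$ of its variables. There is also a coordinate for every node of a complete binary tree with leaf set $H$. A node of height $i$ has target $2^i$, and $z$ is the root. The constraints are as follows.

- **(C1)** For every inner node $v$ with children $v',v''$, every part satisfies $x_v\ge x_{v'}+x_{v''}$.
- **(C2)** For every block $u$, every part satisfies $x_u\le\sum_{l:\,u(l)=u}x_{h(l)}$.
- **(C3)** Let $J$ be a clause of $\varphi$ or the pair of literals of one variable. With the set of coordinates $Y_J=\{u(l):l\in J\}\cup\{h(l):l\in J\}$, require
$$\sum_j\Bigl\lfloor\tfrac12\sum_{a\in Y_J}x^j_a\Bigr\rfloor\ge1 .$$

The target satisfies the inequalities in (C1) and (C2), so these are permitted counting constraints. The constraints (C3) are permitted because $|Y_J|\ge2$.

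*Satisfiable formulas.* Fix a satisfying assignment and create one part for every anchor $g$. On the tree, this part is $1$ at $g$ and its ancestors and $0$ elsewhere. At block $u$, it equals the number of true literals $l$ of $u$ with $h(l)=g$.

These parts sum to $\tau$ and satisfy (C1) and (C2). Every $J$ in (C3) contains a true literal $l$, and the part of $h(l)$ is positive at both $h(l)$ and $u(l)$. So (C3) holds as well, and $\Psi^*\le M$.

*Formulas far from satisfiable.* Suppose some split has $x_z\le M/C$ in every part. Each anchor has target $1$ and therefore lies in exactly one part. By (C1), a part contains at most $x_z$ anchors. The parts thus induce a partition of $H$ to which Lemma 13 applies.

Call a literal $l$ *marked* if the part containing $h(l)$ has $x_{u(l)}\ge1$. Set a variable to true exactly if its positive literal is marked. We claim that this assignment satisfies every clean clause.

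Fix a clean clause. Let $U$ be the set of blocks it meets, and let $\mathcal L$ be the set of all their literals. For every part $x$, at most one $l\in\mathcal L$ has $x_{h(l)}=1$. By (C2), $\sum_{u\in U}x_u\le1$. Moreover, $x_u=1$ for some $u\in U$ is possible only if this literal $l$ exists and $u=u(l)$. Consequently, if $J\subseteq\mathcal L$ and $\sum_{a\in Y_J}x_a\ge2$, then $x_{h(l)}=x_{u(l)}=1$ for some $l\in J$. By (C3), the clause contains a marked literal, and every variable of a block in $U$ has a marked literal.

The anchors of the marked literals of a block $u\in U$ lie in different parts, each of which has $x_u=1$. So $u$ has at most $\tau_u=|u|$ marked literals. Hence each of its variables has exactly one, and the marked literals in $\mathcal L$ are precisely the true ones. This proves the claim.

By Lemma 13, the assignment violates fewer than $\eta N$ clauses. In the second case of the lemma, every split must therefore have a part with $x_z>M/C$. This gives $\Psi^*>M^2/C^2$.

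*Size of the instance.* A constraint (C2) has $\mu\le4Q$ and support size at most $3Q$. A constraint (C3) has $\mu=2$ and support size at most $6$. A constraint (C1) involving a node of height $i$ has $\mu\le5\cdot2^i$ and support size $3$. We may thus take radix $24Q^3$ for blocks and anchors, and radix $30\cdot4^i$ for inner nodes of height $i$. Then
$$\sum_a\log B_a\le(\lceil N/Q\rceil+M)\log(24Q^3)+\sum_{i\ge1}\frac M{2^i}(5+2i)=O\!\left(\frac{N\log Q}Q\right).$$
There are $O(N)$ coordinates and constraints, and $\log N=O(N/Q)$ because $Q\le N^{1/9}$. For large enough $\gamma$, Lemmas 12 and 13 therefore stay within the stated bounds on time and size. Also, $n\ge M\ge N/(\gamma Q^9)$.

Finally, take $L$ from Lemma 12 and put $\vartheta=ML^2$. In the first case, $\mathrm{OPT}\le\frac12L^2(M+\frac14)\le\vartheta$. In the second case,
$$\mathrm{OPT}>\frac{L^2}2\left(\frac{M^2}{C^2}-\frac14\right)\ge\vartheta\,\frac M{4C^2}\ge\vartheta\,\frac N{8C^3}\ge\vartheta\,\frac N{\gamma Q^9}.\qquad\square$$

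*Proof of Theorem 3(b) and (c).* Suppose that an algorithm has ratio $g(n)$, and that both it and the construction of $F_n$ take time $O(n^a)$ with $a\ge1$. Apply Lemma 14 and place $F_n$ on $V$. If $g(n)\le N/(\gamma Q^9)$, then comparing the returned cost with $\vartheta$ solves Gap-3SAT$(\eta,\Delta)$ in time $O(2^{a\gamma N\log Q/Q})$. For both choices of $Q$ below, $n$ tends to infinity with $N$.

For (b), take $\eta,\Delta,\delta$ from Fact 7 and choose a constant $Q$ with $a\gamma\log Q/Q\le\delta$. Since $\log n=O(N)$, a ratio $g(n)=o(\log n)$ is below $N/(\gamma Q^9)$ for large $N$. This contradicts Fact 7.

For (c), take $\eta,\Delta,c$ from Fact 7, and let $Q=\lceil\log^{c+1}N\rceil$ and $c'=9c+10$. The running time is $2^{o(N/\log^cN)}$. For large $N$, we have $\log n\le N$, and so
$$\frac{\log n}{(\log\log n)^{c'}}\le\frac N{\log^{c'}N}\le\frac N{\gamma Q^9}.$$
This again contradicts Fact 7. $\square$

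## 6 Approximations

By Lemma 8(b), it suffices to approximate $\Phi^*$ when $k\ge3$. We first dispose of the case $k=2$, in which a cluster may have no cost at all.

### 6.1 Two Colors

**Lemma 15.** For two colors, Relaxed Fair Correlation Clustering on triangle-free graphs has a polynomial-time $23$-approximation.

*Proof.* Let $\Phi'$ be the sum of $|S|^2$ over clusters with $|S|\ge3$. A dynamic program over the numbers of vertices of each color finds the color counts of a relaxed fair clustering that minimizes $\Phi'$. Suppose it has $a$ clusters of size two, and let $\nu$ be the size of a maximum matching of bichromatic edges. Realize the counts by a clustering $\mathcal P$ in which $e=\min\{a,\nu\}$ of the two-vertex clusters are edges.

Let a minimum-cost clustering $\mathcal O$ have $a^*$ clusters of size two, of which $e^*$ are edges, and put $X=\Phi'(\mathcal O)$. Both $n-2a$ and $n-2a^*$ lie in $[0,X]$. Hence $|a-a^*|\le X/2$ and $e\ge e^*-X/2$. Also, $m-e^*\le\chi(\mathcal O)+X/2$. It follows that
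$$\operatorname{cost}(\mathcal P)\le X/2+(a-e)+(m-e)\le\tfrac52X+(a^*-e^*)+\chi(\mathcal O).$$
By (1), $\psi(\mathcal O)\ge X/9+a^*-e^*$, which gives the claim. $\square$

### 6.2 Rounding Profiles

We round a fractional profile one cluster at a time. Let $\mathbf 1_s$ be the profile with a single cluster of size $s$. The first lemma allows us to merge a random collection of clusters, provided that its total size is fixed.

**Lemma 16.** Let $\lambda$ be colorwise feasible. Let $X_1,\dots,X_j$ be jointly distributed random sizes whose sum is always $s$, and let $\lambda'_a$ be the expected number of them that equal $a$. If $\lambda'\le\lambda$, then $\lambda-\lambda'+\mathbf 1_s$ is colorwise feasible and $s^2\le j\,\Phi(\lambda')$.

*Proof.* We have $s=\sum_a\lambda'_aa\le n$. Apply subadditivity and superadditivity to each outcome and take expectations. This gives
$$\operatorname{lo}_i(s)\le\sum_a\lambda'_a\operatorname{lo}_i(a)\le\sum_a\lambda'_a\operatorname{up}_i(a)\le\operatorname{up}_i(s),$$
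so (2) is preserved. The bound on $s^2$ is the expectation of the Cauchy–Schwarz inequality $s^2\le j(X_1^2+\dots+X_j^2)$. $\square$

Such a collection exists as soon as the profile has logarithmically many clusters. For the rest of this subsection, let $K\ge2$ be an integer and $t=\lceil2\log n/\log K\rceil$. We assume $n\ge4$, so that $t\le n$.

**Lemma 17.** Given a rational profile $\lambda$ with $|\lambda|\ge Kt$, one can compute in polynomial time a size $s$ for which there are random sizes as in Lemma 16 with $1\le j\le t$ and $\lambda'\le\lambda$.

*Proof.* Let $\pi=\lambda/|\lambda|$, and let $\pi_j(s)$ be the probability that $j$ independent samples from $\pi$ sum to $s$. Compute these numbers by convolution. Choose $(j,s)$ with $0\le j\le t$ to maximize $K^j\pi_j(s)$.

For $j=0$, this quantity is at most $1$. A sum of $t$ samples takes at most $t(n-1)+1<n^2\le K^t$ values, so the maximum exceeds $1$. Hence $j\ge1$.

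Draw $j$ independent samples from $\pi$ and condition on their sum being $s$. Maximality gives $\pi_{j-1}(s-a)\le K\pi_j(s)$ for every $a$. Therefore
$$\lambda'_a=j\,\frac{\pi(a)\,\pi_{j-1}(s-a)}{\pi_j(s)}\le Kt\,\pi(a)\le\lambda_a.\qquad\square$$

The fractional clusters that remain at the end can be absorbed by a single cluster.

**Lemma 18.** Let $\sigma$ and $\lambda$ be profiles such that $\sigma$ is integral and $\sigma+\lambda$ is colorwise feasible. Put $s=\sum_a\lambda_aa$. Then one can compute an integral, colorwise feasible profile with $\Phi\le2\Phi(\sigma)+2s^2$.

*Proof.* If $\sigma=0$, take $\mathbf 1_n$. Otherwise, let $a^*$ be the largest size in $\sigma$, and put $\sigma'=\sigma-\mathbf 1_{a^*}$ and $s'=s+a^*$. The number $s'=n-\sum_a\sigma'_aa$ is an integer. We take the profile $\sigma'+\mathbf 1_{s'}$, which satisfies the bound on $\Phi$.

Fix a color $i$ and define the integers
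$$b=n_i-\sum_a\sigma'_a\operatorname{up}_i(a),\qquad b'=n_i-\sum_a\sigma'_a\operatorname{lo}_i(a).$$
Condition (2) for $\sigma+\lambda$ gives $b\le q_is'$ and $b'\ge p_is'$. Hence $b\le\operatorname{up}_i(s')$ and $b'\ge\operatorname{lo}_i(s')$. These are the two sum conditions for the new profile.

It remains to show $\operatorname{lo}_i(s')\le\operatorname{up}_i(s')$. This is clear if $(q_i-p_i)s'\ge1$. Otherwise, every size $a$ in $\sigma'$ has $(q_i-p_i)a<1$, and thus $\operatorname{lo}_i(a)=\operatorname{up}_i(a)$. Then $b=b'$, and the inequality follows. $\square$

*Proof of Theorem 4.* By Lemma 15, we may assume $k\ge3$. We try every integral profile $\sigma$ with $|\sigma|\le K^2$ and every $R\in\{0,\dots,n\}$. For each choice, consider the linear program
$$\text{minimize }\Phi(\lambda)\quad\text{subject to}\quad\lambda\ge0,\quad\lambda_a=0\text{ for }a>R,\quad\sigma+\lambda\text{ colorwise feasible.}$$
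If it is infeasible, we discard the choice. Otherwise, we proceed as follows.

1. While the computed optimum has $|\lambda|\ge Kt$, obtain $s$ from Lemma 17, add $\mathbf 1_s$ to $\sigma$, and solve the program again.
2. Apply Lemma 18.
3. Let $\beta=5k/\omega$. Greedily merge the clusters of size below $\beta$ into clusters with sizes in $[\beta,2\beta)$. If one cluster of size below $\beta$ remains, merge it with any other cluster, provided there is one.

In step 1, Lemma 16 shows that $\lambda-\lambda'$ is feasible for the new program and that $s^2\le t\,\Phi(\lambda')$. Hence the potential $\Phi(\sigma)+t\,\Phi(\lambda)$ never increases. There are at most $n$ iterations, and all programs have polynomially bounded integer coefficients.

The merges in step 3 preserve colorwise feasibility by Lemma 16. The final profile either is $\mathbf 1_n$ or uses only sizes at least $\beta$. By Lemmas 9 and 10, we can turn it into a relaxed fair clustering. Among all choices, we return the clustering with the smallest $\Phi$. The running time is $n^{O(K^2)}$.

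For the analysis, take a clustering that attains $\Phi^*$. If it has at most $K^2t$ clusters, merge them into at most $K^2$ groups of at most $t$ clusters each, and let $R=0$. Otherwise, merge its $K^2t$ largest clusters into $K^2$ groups of $t$, and let $R$ be the size of the smallest of these clusters. In both cases, $K^2tR^2\le\Phi^*$. Let $\sigma$ be the profile of the groups.

For this choice, the remaining clusters form a feasible $\lambda$. By Cauchy–Schwarz, the initial potential is at most $t\Phi^*$. After step 1, we therefore have
$$\Phi(\sigma)\le t\Phi^*,\qquad\Bigl(\sum_a\lambda_aa\Bigr)^2\le(KtR)^2\le t\Phi^*.$$
After step 2, $\Phi\le4t\Phi^*$. The greedy merges in step 3 add at most $2\beta n$, and the last merge at most doubles the total. Since $kn\le\Phi^*$, the result satisfies
$$\Phi\le(8t+20/\omega)\,\Phi^*.$$
By Lemma 8(b), the approximation ratio is at most $144\log n/\log K+252/\omega$. It remains to choose $K=2^{\lceil144/\varepsilon\rceil}$. $\square$

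### 6.3 Arbitrary Bounds

Without leeway, colorwise feasibility does not guarantee that a profile can be realized. We instead show that some good clustering has few distinct cluster sizes. We use the sunflower lemma of Erdős and Rado [17]: among more than $t!(r-1)^t$ distinct sets of size $t$, there are $r$ whose pairwise intersections all equal one common core.

*Proof of Theorem 6.* By Lemma 15, we may assume $k\ge3$. Let $Y=t^2n^{1/t}$. Start with a clustering that attains $\Phi^*$, and call all its clusters *unused*.

Suppose $u>Y$ clusters are unused, and put $r=\lceil u/Y\rceil\ge2$. Every set of $t$ unused clusters has its total size in $[n]$. So the number of such sets sharing the most frequent total size is at least
$$\frac1n\binom ut\ge\left(\frac u{t\,n^{1/t}}\right)^t>\bigl(t(r-1)\bigr)^t\ge t!\,(r-1)^t .$$
Take a sunflower of $r$ of these sets and remove its core. This leaves $r$ disjoint, nonempty sets of at most $t$ clusters each, all with the same total size. Merge each of them into one cluster, which is no longer unused. Repeat until at most $Y$ clusters are unused.

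Each round uses at least a $1/Y$ fraction of the unused clusters and creates clusters of only one size. The final clustering thus has $O(Y\log n)$ distinct sizes. It is relaxed fair, and Cauchy–Schwarz gives $\Phi\le t\Phi^*$.

The algorithm enumerates all $n^{O(Y\log n)}$ integral profiles with this many distinct sizes. It tests each by Lemma 9 and returns a clustering with the smallest $\Phi$. By Lemma 8(b), the ratio is at most $9t$. $\square$

### 6.4 Uniformly Relaxed Bounds

Our lower bound relies on some colors having very little slack. If all colors are relaxed by the same constant factor, a constant ratio is possible.

**Proposition 19.** On triangle-free graphs, $\alpha$-relaxed Fair Correlation Clustering has a polynomial-time $O(1/(1-\alpha))$-approximation.

*Proof.* By Lemma 15, we may assume $k\ge3$. Let $n_{\min}=\min_in_i$ and $\beta=\lceil n/((1-\alpha)n_{\min})\rceil$. For $s\ge\beta$, the value $\rho_is$ has distance at least $1$ from both $p_is$ and $q_is$. By Lemma 9 with $v_{ij}=\rho_is_j$, any sizes at least $\beta$ that sum to $n$ can be realized. Choose all sizes in $[\beta,2\beta)$, or take a single cluster if $n<\beta$. Then $\Phi\le2\beta n$.

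A relaxed fair clustering has at most $n_{\min}$ clusters, so $\Phi^*\ge n^2/n_{\min}$. Thus $\Phi\le4\Phi^*/(1-\alpha)$, and Lemma 8(b) applies. $\square$

## References

1. S. Aaronson, R. Impagliazzo, D. Moshkovitz. AM with multiple Merlins. *CCC*, 2014.
2. S. Ahmadi, S. Galhotra, B. Saha, R. Schwartz. Fair correlation clustering. arXiv:2002.03508, 2020.
3. S. Ahmadian, A. Epasto, R. Kumar, M. Mahdian. Fair correlation clustering. *AISTATS*, 2020.
4. S. Ahmadian, M. Negahbani. Improved approximation for fair correlation clustering. *AISTATS*, 2023.
5. R. Alweiss, S. Lovett, K. Wu, J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics* 194, 2021.
6. N. Bansal, A. Blum, S. Chawla. Correlation clustering. *Machine Learning* 56, 2004.
7. S. K. Bera, D. Chakrabarty, N. Flores, M. Negahbani. Fair algorithms for clustering. *NeurIPS*, 2019.
8. I. O. Bercea, M. Groß, S. Khuller, A. Kumar, C. Rösner, D. R. Schmidt, M. Schmidt. On the cost of essentially fair clusterings. *APPROX/RANDOM*, 2019.
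9. J. Blaha, R. Ganian, K. Gillig, J. S. Højlev, S. Wietheger. Fair correlation clustering meets graph parameters. arXiv:2602.15683, 2026.
10. K. Casel, T. Friedrich, M. Schirneck, S. Wietheger. Fair correlation clustering in forests. *FORC*, 2023. arXiv:2302.11295.
11. D. Chakraborty, K. Chatterjee, D. Das, T.-L. Nguyen. Generalizing fair clustering to multiple groups: algorithms and applications. arXiv:2511.11539, 2025.
12. M. Charikar, V. Guruswami, A. Wirth. Clustering with qualitative information. *JCSS* 71, 2005.
13. F. Chierichetti, R. Kumar, S. Lattanzi, S. Vassilvitskii. Fair clustering through fairlets. *NeurIPS*, 2017.
14. I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM* 54, 2007.
15. I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.
16. F. Eisenbrand, G. Shmonin. Carathéodory bounds for integer cones. *Operations Research Letters* 34, 2006.
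17. P. Erdős, R. Rado. Intersection theorems for systems of sets. *Journal of the London Mathematical Society* 35, 1960.
18. P. Erdős, A. Sárközy. Arithmetic progressions in subset sums. *Discrete Mathematics* 102, 1992.
19. R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS* 63, 2001.
20. R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.
21. P. Manurangsi, P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017.
22. C. H. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. *JCSS* 43, 1991.
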